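# A Speed Limit for Deterministic Consensus on Convex Metric Spaces with Message Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consensus algorithms extend from vector spaces to convex metric spaces, but the known guarantees deteriorate as the network grows. We show that, under worst-case message losses, this deterioration is unavoidable. We consider $n$ agents communicating in rounds, where in each round the messages of at most $f$ agents may be lost and $2\le f\le n/2$. On every convex metric space, averaging contracts the disagreement by a factor $1-1/(4f)$ per round. We construct a complete convex metric space on which no deterministic algorithm guarantees a rate better than $\exp(-O(\log n\log f/f))$, even with unlimited memory, messages and computation. The worst-case number of rounds needed to reduce the disagreement by a factor $\varepsilon\le1/2$ is therefore $f\log(1/\varepsilon)$, up to factors logarithmic in $n$ and $f$. In contrast, the rate $f/n$ is achievable whenever the convex structure is Lipschitz, as in normed and CAT(0) spaces. The proof rests on a volume contraction inequality for coalescing random walks.**

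***Index Terms*—Consensus, convex metric spaces, lower bounds, message losses, rate of convergence.**

## I. Introduction

In a consensus problem, agents exchange information until their states agree. In Euclidean spaces this is achieved by repeatedly moving into the convex hull of the received states, under switching topologies [17] as well as under randomized gossip [7]. Matei and Baras [15] and Matei, Somarakis and Baras [16] showed that linear structure is unnecessary. It suffices to work in a *convex metric space* in the sense of Takahashi [20], where a single inequality governs the averaging operation and no continuity is assumed.

This generality appears to have a price. On the complete graph with $n$ agents, the bound of [16, Proposition 6.1] decays with an exponent of order $1/n$, whereas Euclidean averaging does not slow down in this way. That bound concerns one algorithm. We ask whether a better algorithm can recover Euclidean performance on every convex metric space. If links are reliable the question is trivial, since all agents can copy the state of a designated leader. We therefore consider a complete network in which, in every round, up to $f$ agents may fail to deliver some of their messages.

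Much is known about such problems in vector spaces, beginning with Dolev *et al.* [10] and Fekete [11]. Függer, Nowak and Schwarz [13] proved lower bounds valid for arbitrary algorithms. In particular, the optimal rate on the real line is $1/2$ when there are at least three agents and one only knows that any two of them hear a common agent in each round. In the same model, Függer and Nowak [12] achieved the rate $\sqrt{7/8}$ in every inner product space, independently of the dimension and of $n$; see also [1].

Beyond vector spaces, Bellachehab and Jakubowicz [5] analyzed gossip under curvature bounds. Albert and Rajsbaum [2] proved that approximate agreement is solvable on spaces with unique convex bicombings. On simplicial complexes, solvability is characterized by topological connectivity [2], [18], and holes in the complex yield round lower bounds that grow with the number of crashes [18]. These results do not decide how fast consensus can be on a general convex metric space.

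In this paper we answer this question up to logarithmic factors. We exhibit one complete convex metric space on which, for all $2\le f\le n/2$, every deterministic algorithm needs
$$\Omega\left(\frac{f\log(1/\varepsilon)}{\log n\,\log f}\right)$$
rounds in the worst case to reduce the disagreement by a factor $\varepsilon$. The states are only required to stay within a bounded multiple of the initial disagreement from the initial states. Plain averaging needs at most $\lceil4f\log(1/\varepsilon)\rceil$ rounds on every convex metric space. For example, if one percent of the agents may be unreliable in each round, the error in a normed space can be divided by one hundred per round. On our space the best rate is at least $1-O(\log^2n/n)$.

The space is built from the discrete random variables of [16, Section VII-C], using an independent coin for each convex combination. Its description by random walks is the classical duality of the voter model [14]. Adjoining midpoints freely to obtain an extremal space is also the idea of [4], in a different class of spaces. Our family of executions uses the standard chain argument [11], [19], run along several coordinates in the spirit of [8]. The new ingredient is Lemma 4.1. It provides a nonlinear transformation of probability distributions that divides $q$-dimensional volumes by $2^q$, while increasing a bound on the mean distance only by a factor $1+O(\log q/q)$.

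Section II recalls convex metric spaces and constructs our example. Section III describes the model and states the results. Section IV develops the tools, and Section V contains the proofs of the main results. Section VI discusses particular spaces.

*Basic Notations:* Logarithms are natural. For a finite-rank operator $A$ between Hilbert spaces, $\|A\|_1$ is the sum of its singular values and $\|A\|_2$ is its Hilbert–Schmidt norm. We use $\|AB\|_1\le\|A\|_2\|B\|_2$ and $\|A\|_1\le\sqrt{\operatorname{rank}A}\,\|A\|_2$. Two points of $\mathbb Z^q$ are *adjacent* if they differ by at most one in every coordinate.

## II. Convex Metric Spaces

### A. Definitions

*Definition 2.1 ([20]):* A *convex structure* on a metric space $(\mathcal X,d)$ is a map $\Psi:\mathcal X\times\mathcal X\times[0,1]\to\mathcal X$ such that
$$d(u,\Psi(x,y,\lambda))\le\lambda d(u,x)+(1-\lambda)d(u,y)\tag{1}$$
for all $u,x,y,\lambda$. The triplet $(\mathcal X,d,\Psi)$ is a *convex metric space*.

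Inequality (1) forces $\Psi(x,y,1)=x$, $\Psi(x,y,0)=y$ and $\Psi(x,x,\lambda)=x$. Given points $x_1,\dots,x_k$ and a probability vector $p$, repeated application of $\Psi$ to the points of positive weight produces an *average* $\Psi_p$ with
$$d(u,\Psi_p)\le\sum_ip_i\,d(u,x_i)\quad\text{for all }u.\tag{2}$$
Applying (2) twice gives
$$d(\Psi_p,\Psi_{p'})\le\Big(1-\sum_ip_ip_i'\Big)\max_{i,j}d(x_i,x_j).\tag{3}$$

*Definition 2.2:* A convex structure is *Lipschitz* if there is $\Lambda\ge1$ such that, for all $x,y,y',\lambda,\lambda'$,
$$d(\Psi(x,y,\lambda),\Psi(x,y',\lambda'))\le\Lambda\big[d(y,y')+|\lambda-\lambda'|\,d(x,y)\big].\tag{4}$$

A *conical bicombing* [9], [3] is a choice of constant-speed geodesics $\lambda\mapsto\Psi(x,y,\lambda)$ from $y$ to $x$ satisfying
$$d(\Psi(x,y,\lambda),\Psi(x',y',\lambda))\le\lambda d(x,x')+(1-\lambda)d(y,y').$$
It is a Lipschitz convex structure with $\Lambda=1$. Normed spaces and CAT(0) spaces have conical bicombings.

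### B. A Space of Discrete Random Variables

We define *terms* recursively. The *generators* $g_0,g_1,\dots$ are terms of height zero. If $a\ne b$ are terms and $0<\lambda<1$, then the triple $u=(a,b,\lambda)$ is a *composite* term, whose height is one more than the larger of the heights of $a$ and $b$. Its *subterms* are $u$ itself and the subterms of $a$ and $b$. The only subterm of a generator is itself. Let $\mathcal F$ be the set of all terms.

Give each composite term $u=(a,b,\lambda)$ an independent coin $\gamma_u\in\{0,1\}$ with $\Pr(\gamma_u=1)=\lambda$, on a probability space $\Omega$. Define integer-valued random variables by
$$Y_{g_l}=l,\qquad Y_u=\gamma_uY_a+(1-\gamma_u)Y_b,$$
and set
$$d(u,v)=\Pr(Y_u\ne Y_v).$$
Let $\Psi(a,b,\lambda)=(a,b,\lambda)$ when this triple is a term. In the remaining cases, give $\Psi$ the values forced by (1).

We represent $\mathcal F$ in the Hilbert space $\mathcal H=L^2(\Omega;\ell^2)$. Let $m_u$ be the random basis vector of $\ell^2$ with index $Y_u$. Then
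$$\|m_u\|=1,\qquad\langle m_u,m_v\rangle=1-d(u,v).\tag{5}$$
For a generator put $\xi_u=m_u$. For $u=(a,b,\lambda)$ put
$$\xi_u=m_u-\lambda m_a-(1-\lambda)m_b=(\gamma_u-\lambda)(m_a-m_b).\tag{6}$$
Write $\sigma_u=\|\xi_u\|^2$. This equals $1$ for a generator and $2\lambda(1-\lambda)d(a,b)$ for a composite term.

Consider also the random walk that moves from $(a,b,\lambda)$ to $a$ with probability $\lambda$, moves to $b$ otherwise, and ends at a generator. Let $h_u(x)$ be the probability that the walk started at $x$ visits $u$. Thus $h_x(x)=1$, and $h_u(x)=0$ unless $u$ is a subterm of $x$.

*Proposition 2.1:* The vectors $\xi_u$ are nonzero and pairwise orthogonal, and
$$m_x=\sum_uh_u(x)\,\xi_u.\tag{7}$$
The triplet $(\mathcal F,d,\Psi)$ is a convex metric space of diameter one.

*Proof:* Identity (7) follows from (6) by induction on the height. Let $u\neq v$, with the height of $u$ at least that of $v$. Then $u$ is not a subterm of $v$. If $u$ is a generator, so is $v$, and $\xi_u\perp\xi_v$. If $u=(a,b,\lambda)$, the centered variable $\gamma_u-\lambda$ is independent of $(m_a,m_b,\xi_v)$, and again $\xi_u\perp\xi_v$.

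For the same $u$ and $v$, (7) gives $2d(u,v)=\|m_u-m_v\|^2\ge\sigma_u$. Induction on the height now shows that $\sigma_u>0$ and $d(u,v)>0$. The other metric axioms are clear. Finally, for $u=(a,b,\lambda)$ and any $x$,
$$\lambda d(x,a)+(1-\lambda)d(x,b)-d(x,u)=\langle m_x,\xi_u\rangle=\sigma_uh_u(x)\ge0,$$
which is (1). ■

A convex structure need not extend by continuity to the completion, so we obtain a complete space by taking an ultrapower. Fix a nonprincipal ultrafilter on $\mathbb N$. Let $\widehat{\mathcal F}$ be the set of sequences in $\mathcal F$, with distance given by the limit of $d(x_k,y_k)$ along the ultrafilter, and with sequences at distance zero identified. Every such ultralimit is complete [6, Lemma I.5.53].

Choose a representative of each point, using constant sequences for the points of $\mathcal F\subset\widehat{\mathcal F}$, and apply $\Psi$ termwise. Inequality (1) passes to the limit, so $\widehat{\mathcal F}$ is a complete convex metric space of diameter one. Evaluating the representatives at a suitable common index gives the following fact.

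*Remark 2.1:* For every $\zeta>0$, every finite subset of $\widehat{\mathcal F}$ can be mapped into $\mathcal F$ so that its points in $\mathcal F$ are fixed and all distances change by at most $\zeta$.

We use the $1$-Lipschitz coordinates $\pi_l(x)=1-d(x,g_l)$ on $\widehat{\mathcal F}$. On $\mathcal F$ we have $\pi_l(x)=\langle m_x,\xi_{g_l}\rangle$, and hence, by orthogonality,
$$\pi_l(\Psi(a,b,\lambda))=\lambda\pi_l(a)+(1-\lambda)\pi_l(b).\tag{8}$$

## III. Problem Formulation and Main Results

We consider agents $1,\dots,n$ with states $x_i(t)\in\mathcal X$, for $t=0,1,\dots$. Their disagreement is $\Delta(t)=\max_{i,j}d(x_i(t),x_j(t))$.

### A. Communication Model

In each round $t\ge1$, every agent sends a message to every other agent. A *loss pattern* is a set $P$ of triples $(j,i,t)$ with $j\ne i$. Such a triple indicates that the message from $j$ to $i$ in round $t$ is lost. Agent $i$ *hears* $j$ in round $t$ if $(j,i,t)\notin P$. In particular, it always hears itself.

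*Assumption 3.1:* The pattern is *$f$-admissible*: in each round, the lost messages have at most $f$ distinct senders. These senders may change from round to round.

An *execution* is a choice of initial states and of an $f$-admissible pattern.

### B. Consensus Algorithms

The *view* of agent $i$ at time zero is $(i,x_i(0))$. Its view at time $t$ consists of its index and the views at time $t-1$ of all agents that it hears in round $t$. An *algorithm* is any map assigning a state in $\mathcal X$ to each view, with $(i,x_i(0))$ mapped to $x_i(0)$.

This definition covers all deterministic protocols. Agents may use identities, unbounded memory, unbounded messages and full knowledge of $\mathcal X$. Their rules need not be continuous, use $\Psi$, or respect convex hulls.

*Definition 3.1:* An algorithm has *rate* $\rho\in(0,1)$ if there is a constant $C$ such that, in every execution,
$$d(x_i(t),x_j(s))\le C\rho^t\Delta(0)\quad\text{for all }i,j\text{ and }s\ge t\ge0.\tag{9}$$
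The constant may depend on the algorithm, the space, $n$ and $f$. The infimum of the rates of all algorithms is denoted by $\rho^*(\mathcal X;n,f)$.

On a complete space, (9) says that the states converge exponentially to a common point, uniformly over executions.

*Definition 3.2:* For $0<\varepsilon<1$, an algorithm achieves *$\varepsilon$-agreement in $R$ rounds* if there is a constant $C$ such that, in every execution,
$$\Delta(R)\le\varepsilon\Delta(0),\qquad d(x_i(R),x_i(0))\le C\Delta(0)\quad\text{for all }i.$$

The second condition holds with $C=1$ if the states stay in the convex hull of the initial states.

**Theorem 3.1:** Let $2\le f\le n/2$. Under Assumption 3.1 the following hold.

(a) Every convex metric space $\mathcal X$ satisfies
$$\rho^*(\mathcal X;n,f)\le1-\frac1{4f}.$$

(b) If $\mathcal X$ admits a Lipschitz convex structure, then
$$\rho^*(\mathcal X;n,f)\le\frac fn.$$

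(c) For $\mathcal X=\mathcal F$, and for the complete space $\mathcal X=\widehat{\mathcal F}$,
$$\rho^*(\mathcal X;n,f)\ge\exp\left(-\frac{740\,\log f\,\log(2n)}{f}\right).$$

Part (c) is the main result. We have not optimized its constant. Parts (a) and (b) adapt familiar averaging arguments [10], [15] and are included for comparison.

**Corollary 3.1:** Let $2\le f\le n/2$ and $0<\varepsilon<1$. Under Assumption 3.1, $\varepsilon$-agreement is achievable in $\lceil4f\log(1/\varepsilon)\rceil$ rounds on every convex metric space. On $\mathcal F$ and on $\widehat{\mathcal F}$, every algorithm requires at least
$$\frac{f\log(1/\varepsilon)}{740\,\log f\,\log(2n)}$$
rounds.

**Corollary 3.2:** The complete convex metric space $\widehat{\mathcal F}$ is not bi-Lipschitz equivalent to any space with a Lipschitz convex structure. In particular, it admits no conical bicombing.

*Remark 3.1:* The lower bounds concern deterministic algorithms and guarantees that are uniform over loss patterns. They are not statements about expected performance under random losses or Poisson activation.

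## IV. Preliminary Results

We will show that a fast algorithm would produce a very fine $f$-dimensional grid in $\widehat{\mathcal F}$ whose opposite faces are far apart. This section shows that such grids cannot be very fine, and prepares the executions that produce them.

### A. A Volume-Contracting Map

Let $U\subset\mathcal F$ be finite, nonempty and closed under taking subterms, and let $\mathbb S$ be the unit sphere of $\mathbb R^U$. A point $\alpha\in\mathbb S$ represents the probability distribution $(\alpha_x^2)_{x\in U}$. These are the usual square-root coordinates for the Fisher metric. Define
$$\bar m(\alpha)=\sum_x\alpha_x^2m_x,\qquad D(\alpha)=\sum_x\alpha_x^2\|m_x-\bar m(\alpha)\|^2.$$
By (5),
$$D(\alpha)=1-\|\bar m(\alpha)\|^2=\sum_{x,y}\alpha_x^2\alpha_y^2\,d(x,y).\tag{10}$$

**Lemma 4.1:** Let $q\ge4096$ be an integer, and put
$$k=\frac q{256},\qquad\eta=\frac{1+2\log(40k)}k\le1.$$
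For every $\delta\in(0,1/2]$ there is a smooth map $T:\mathbb S\to\mathbb S$ with the following properties at every $\alpha$ with $D(\alpha)\le\delta$.

(a) $D(T\alpha)+\|\bar m(T\alpha)-\bar m(\alpha)\|^2\le(1+\eta)\delta$.

(b) On every $q$-dimensional subspace of the tangent space at $\alpha$, the derivative of $T$ multiplies $q$-dimensional volume by at most $2^{-q}$.

*Proof:* Put $\theta=\delta/k$ and write
$$\bar m=\bar m(\alpha),\qquad\bar h_u=\sum_x\alpha_x^2h_u(x),\qquad r_u=\|m_u-\bar m\|^2.$$
By (7), $\bar m=\sum_u\bar h_u\xi_u$. Introduce the functions
$$G_u(h)=\frac{\sqrt{\sigma_u}\,h}{\sqrt{1+\sigma_uh/\delta}},\qquad\varphi(r)=\Big(1+e^{(r-\delta-\theta)/\theta}\Big)^{-1/2},$$
and define
$$\tilde\alpha_u=G_u(\bar h_u)\varphi(r_u),\qquad Z=\sum_u\tilde\alpha_u^2,\qquad T\alpha=\tilde\alpha/\sqrt Z.$$
Informally, $T$ moves the distribution to nearby terms at which two independent walks are likely to meet. Since $Z>0$ everywhere, $T$ is smooth. Direct differentiation gives, for $h\ge0$,
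$$|G_u'(h)|\le\sqrt{\sigma_u},\qquad|\varphi'/\varphi|\le\frac1{2\theta}.\tag{11}$$
The weights $w_u=G_u(\bar h_u)^2$ satisfy
$$\tfrac12\bar h_u\min\{\sigma_u\bar h_u,\delta\}\le w_u\le\bar h_u\min\{\sigma_u\bar h_u,\delta\}.\tag{12}$$
Assume from now on that $D(\alpha)\le\delta$, and let $W(r)=\sum_{u:\,r_u\le r}w_u$.

*Step 1: a lower bound on $Z$.* We have $r_u=1+\|\bar m\|^2-2\langle m_u,\bar m\rangle$ and $\langle\xi_u,\bar m\rangle=\sigma_u\bar h_u$. Therefore
$$r_u+2\sigma_u\bar h_u=\begin{cases}\lambda r_a+(1-\lambda)r_b,&u=(a,b,\lambda),\\1+\|\bar m\|^2,&u\text{ a generator}.\end{cases}\tag{13}$$
Let $\Phi(r)=\max\{\delta+\theta-r,0\}$. On $[0,\infty)$ this function is convex, $1$-Lipschitz and at most $2\delta$, and it vanishes for $r\ge1$. Set $\kappa_u=\Phi(r_u)$ for a generator, and
$$\kappa_u=\Phi(r_u)-\lambda\Phi(r_a)-(1-\lambda)\Phi(r_b)$$
for $u=(a,b,\lambda)$. In both cases, (13) gives
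$$\kappa_u\le\Phi(r_u)-\Phi(r_u+2\sigma_u\bar h_u).$$
The right-hand side is zero if $r_u>\delta+\theta$, and is always at most $2\min\{\sigma_u\bar h_u,\delta\}$.

The induction that proves (7) also gives $\Phi(r_x)=\sum_uh_u(x)\kappa_u$. By Jensen's inequality and (12),
$$\theta\le\Phi(D(\alpha))\le\sum_x\alpha_x^2\Phi(r_x)=\sum_u\bar h_u\kappa_u\le4W(\delta+\theta).$$
Since $\varphi(r)^2\ge1/2$ for $r\le\delta+\theta$, we obtain
$$Z\ge\theta/8.\tag{14}$$

*Step 2: an upper bound on $W$.* We claim that
$$W(r)\le r+\delta\quad\text{for all }r\ge0.\tag{15}$$
We may assume that $\{u\in U:r_u\le r\}$ is nonempty. Let $v$ be an element of least height in this set. No other element $u$ of the set is a subterm of $v$, so $h_u(v)=0$ for all of them. By orthogonality and (12),
$$r\ge r_v=\sum_u\sigma_u\big(h_u(v)-\bar h_u\big)^2\ge\sum_{u\ne v,\ r_u\le r}\sigma_u\bar h_u^2\ge W(r)-w_v.$$
As $w_v\le\delta$, the claim follows.

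*Step 3: proof of (a).* Put $s_u=(r_u-\delta-\theta)/\theta$. Then
$$\varphi(r_u)^2e^{s_u/2}\le e^{-\max\{s_u,0\}/2}=\int_0^\infty\tfrac12e^{-s/2}\,\mathbb 1_{\{s_u\le s\}}\,ds.$$
Using (14) and (15), we get
$$\sum_u(T\alpha)_u^2e^{s_u/2}\le\frac1Z\int_0^\infty\tfrac12e^{-s/2}\,W(\delta+\theta+\theta s)\,ds\le\frac{2\delta+3\theta}{Z}\le40k.$$
Jensen's inequality gives $\sum_u(T\alpha)_u^2s_u\le2\log(40k)$, that is,
$$\sum_u(T\alpha)_u^2\,r_u\le(1+\eta)\delta.\tag{16}$$
The left-hand side equals $D(T\alpha)+\|\bar m(T\alpha)-\bar m\|^2$, which proves (a).

*Step 4: proof of (b).* Let $\dot\alpha\perp\alpha$ be a tangent vector, and denote derivatives in this direction by dots. The derivative of $\bar m$ is
$$M\dot\alpha:=2\sum_x\alpha_x\dot\alpha_x(m_x-\bar m).$$
This formula defines $M$ on all of $\mathbb R^U$, and
$$\|M\|_2^2=4D(\alpha).\tag{17}$$
Differentiating $\bar m=\sum_u\bar h_u\xi_u$ and the definition of $r_u$ gives
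$$\sum_u\sigma_u\dot{\bar h}_u^{\,2}=\|M\dot\alpha\|^2,\qquad\dot r_u=-2\langle m_u-\bar m,M\dot\alpha\rangle.$$
The derivative of $T$ is therefore $A+NM$ followed by the orthogonal projection onto $(T\alpha)^\perp$, where
$$(A\dot\alpha)_u=\frac{G_u'(\bar h_u)\varphi(r_u)}{\sqrt Z}\,\dot{\bar h}_u,\qquad(Nz)_u=-2(T\alpha)_u\frac{\varphi'(r_u)}{\varphi(r_u)}\langle m_u-\bar m,z\rangle.$$

By (11) and $\varphi\le1$, we have $\|A\dot\alpha\|^2\le\|M\dot\alpha\|^2/Z$. Hence (14) and (17) give
$$\|A\|_2^2\le4\delta/Z\le32k.$$
By (11) and (16), $\|N\|_2^2\le2\delta/\theta^2$. Hence
$$\|NM\|_1\le\sqrt8\,\delta/\theta\le3k.$$
On a $q$-dimensional tangent subspace, the singular values of the derivative of $T$ thus have sum at most
$$\sqrt{32kq}+3k=\Big(\frac1{\sqrt8}+\frac3{256}\Big)q<\frac q2.$$
By the arithmetic–geometric mean inequality, their product is at most $2^{-q}$. ■

The estimates do not depend on the size of $U$ or on the heights of its terms. This is what allows us to treat algorithms with unlimited computation.

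### B. Grids

For $q\ge2$ put $\beta_q=740(\log q)/q$. We use the standard triangulation of $[0,L]^q$, in which each unit cube is divided into $q!$ simplices with integer vertices.

We also use the Poincaré–Miranda theorem in the following form. Let $F:[0,L]^q\to\mathbb R^q$ be continuous and let $a\le b$. If, for each $l$, $F_l\le a$ on the face $z_l=0$ and $F_l\ge b$ on the face $z_l=L$, then the image of $F$ contains $[a,b]^q$.

**Proposition 4.1:** For every integer $q\ge2$ there is a constant $C_q$ with the following property. Suppose that $y:\{0,\dots,L\}^q\to\widehat{\mathcal F}$ maps adjacent points to points at distance at most $\delta$, and that for $l=1,\dots,q$,
$$\pi_l(y(v))\le\frac1{8q}\ \text{ if }v_l=0,\qquad\pi_l(y(v))\ge\frac7{8q}\ \text{ if }v_l=L.\tag{18}$$
Then $\delta\ge L^{-\beta_q}/C_q$.

*Proof:* Following a grid line between opposite faces gives $L\delta\ge3/(4q)$. This shows that $\delta>0$. It also settles the case $q<4096$, in which $\beta_q\ge1$. Assume that $q\ge4096$, and let $\eta$ be as in Lemma 4.1.

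Apply Remark 2.1 to the values of $y$ together with $g_1,\dots,g_q$. We may then suppose that $y$ takes values in $\mathcal F$, that adjacent values are within $\delta_0=2\delta$, and that (18) holds with the bounds $1/(4q)$ and $3/(4q)$. Let $U$ consist of all subterms of the values of $y$.

Choose $\delta_*\in(0,1/2]$, depending only on $q$, so that
$$\sum_{j\ge0}\sqrt{2\delta_*(1+\eta)^{-j}}\le\frac1{8q}.$$
If $\delta_0>\delta_*$, the conclusion holds for any $C_q\ge2/\delta_*$. Otherwise, put $\delta_j=(1+\eta)^j\delta_0$ and let $J$ be the least index with $\delta_J>\delta_*$. Let $T_j$ be the map of Lemma 4.1 with parameter $\delta_j$, and let $\mathcal T=T_{J-1}\circ\dots\circ T_0$.

If $D(\alpha)\le\delta_0$, part (a) of the lemma shows inductively that the lemma applies at every stage of this composition, and that
$$\|\bar m(\mathcal T\alpha)-\bar m(\alpha)\|\le\sum_{j<J}\sqrt{2\delta_j}\le\frac1{8q}.\tag{19}$$
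By part (b), the derivative of $\mathcal T$ at such an $\alpha$ multiplies $q$-dimensional volumes by at most $2^{-qJ}$.

For $z\in[0,L]^q$, let $t_v(z)$ be its barycentric coordinates in the standard triangulation. Define continuous maps $\alpha:[0,L]^q\to\mathbb S$ and $F:[0,L]^q\to\mathbb R^q$ by
$$\alpha_x(z)=\Big(\sum_{v:\,y(v)=x}t_v(z)\Big)^{1/2},\qquad F_l(z)=\big\langle\bar m(\mathcal T\alpha(z)),\xi_{g_l}\big\rangle.$$
By (10), $D(\alpha(z))\le\delta_0$. Also,
$$\langle\bar m(\alpha(z)),\xi_{g_l}\rangle=\sum_vt_v(z)\,\pi_l(y(v)).$$
It follows from (19) that $F_l\le3/(8q)$ on the face $z_l=0$, and $F_l\ge5/(8q)$ on the face $z_l=L$. The image of $F$ therefore has volume at least $(4q)^{-q}$.

We now bound this volume from above. On one simplex of the triangulation, $\alpha(z)$ lies in the unit sphere $\mathbb S'$ of the coordinate subspace indexed by the values of $y$ at the vertices. This sphere has dimension at most $q$, and $D\le\delta_0$ on all of it by (10).

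Identity (17) holds at every point of $\mathbb S$, so the derivative of $\bar m$ has norm at most $2$. Moreover, $\xi_{g_1},\dots,\xi_{g_q}$ are orthonormal. By the area formula on $\mathbb S'$, the image of the simplex under $F$ has volume at most $\omega_q2^q2^{-qJ}$, where $\omega_q$ is the volume of the unit $q$-sphere. If $\dim\mathbb S'<q$, the image has volume zero. Summing over the simplices gives
$$(4q)^{-q}\le q!\,L^q\,\omega_q\,2^{q}\,2^{-qJ}.$$
Hence $2^J\le C_q'L$ for a constant $C_q'$ depending only on $q$, and
$$\delta_*<2\delta(1+\eta)^J\le2\delta\,(C_q'L)^{\eta/\log2}.$$
Finally, $1+2\log(40q/256)\le2\log q$, so that
$$\frac{\eta}{\log 2}\le\frac{512\log q}{q\log2}\le\beta_q.$$
The result follows. ■

Arbitrarily fine grids do exist if their size is unrestricted. They will supply the initial states.

**Lemma 4.2:** For every $q\ge2$ and $\tau>0$, there are an integer $K$ and a map $\iota:\{0,\dots,K\}^q\to\mathcal F$ such that adjacent points have images at distance at most $\tau$, and for $l=1,\dots,q$,
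$$\pi_l(\iota(c))=0\ \text{ if }c_l=0,\qquad\pi_l(\iota(c))=1/q\ \text{ if }c_l=K.$$

*Proof:* Take the standard triangulation of $[0,1]^q$. Label each corner $z$ by an average that gives weight $z_l/q$ to $g_l$, for $l=1,\dots,q$, and the remaining weight to $g_0$. Then subdivide barycentrically, labeling the barycenter of each face by a uniform average of the labels of its vertices, and repeat.

By (8), the label of every vertex $z$ has $\pi_l=z_l/q$. Two vertices of a new simplex are barycenters of nested faces of an old one. By (3), each subdivision thus multiplies the largest distance between labels in a common simplex by at most $1-1/(q+1)$. Stop when this distance is at most $\tau$.

Choose $K$ so that every barycentric coordinate function of the final triangulation varies by less than $1/(q+1)$ between points at sup-distance at most $1/K$. Let $\iota(c)$ be the label of a vertex with the largest coordinate at $c/K$. This coordinate is at least $1/(q+1)$.

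If $c$ and $c'$ are adjacent, both selected vertices have positive coordinates at $c'/K$, so they lie in a common simplex. If $c/K$ lies in a face of the cube, so does the selected vertex. Both assertions follow. ■

### C. A Chain of Loss Patterns

Fix integers $t,K\ge1$. A *scenario* is a pair $(c,P)$, where $c\in\{0,\dots,K\}^n$ and $P$ is a $1$-admissible pattern with no losses after round $t$. Agent $i$ is *silent after $s$* if all its messages to other agents in rounds $s+1,\dots,t$ are lost. A *move concerning agent $i$* is one of the following operations:

- adding or deleting a triple $(j,i,s)$, while $i$ is silent after $s$;
- increasing $c_i$ by one, while $i$ is silent after $0$.

**Lemma 4.3:** Let $L=Kn(2n-1)^t$. There are scenarios $(c^{(r)},P^{(r)})$, $r=0,\dots,L$, each obtained from the previous one by a move, such that $c^{(0)}=(0,\dots,0)$, $c^{(L)}=(K,\dots,K)$, and $|c_i^{(r)}-c_j^{(r)}|\le1$ for all $i,j,r$.

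*Proof:* For a $1$-admissible pattern $P$ with no losses after round $s$, let $P^{j,s}$ be obtained by making $j$ silent after $s$. We show by downward induction on $s$ that $P^{j,s}$ can be reached from $P$, through $1$-admissible patterns, in
$$\ell_s=\tfrac12\big((2n-1)^{t-s}-1\big)$$
moves of the first kind. Such moves are reversible. The case $s=t$ is trivial.

Let $s<t$, and treat the agents $i\ne j$ in turn. The current pattern $Q$ consists of $P$ and some triples $(j,\cdot,s+1)$. Put $Q'=Q\cup\{(j,i,s+1)\}$. Pass from $Q$ to $Q^{i,s+1}$ in $\ell_{s+1}$ moves. Add $(j,i,s+1)$, which gives $(Q')^{i,s+1}$, and return to $Q'$ in $\ell_{s+1}$ moves. After all $i$ have been treated, make $j$ silent after $s+1$. The result is $P^{j,s}$, and the number of moves is
$$(n-1)(2\ell_{s+1}+1)+\ell_{s+1}=\ell_s.$$

Starting from the empty pattern, we can therefore silence an agent, increase its counter, and return to the empty pattern in $2\ell_0+1=(2n-1)^t$ moves. Do this for agents $1,\dots,n$ in cyclic order, $K$ times each. ■

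## V. Proof of the Main Results

### A. Proof of Part (a) of Theorem 3.1

In each round, let every agent take a uniform average of the states of those agents in $\{1,\dots,2f\}$ that it hears. At least $f$ of these agents are heard by everyone, and each of them has weight at least $1/(2f)$ in every average. By (3),
$$\Delta(t+1)\le\Big(1-\frac1{4f}\Big)\Delta(t).$$
By (2) and induction on $s$, $d(x_i(t),x_j(s))\le\Delta(t)$ for $s\ge t$. This proves (9) with $C=1$.

### B. Proof of Part (b) of Theorem 3.1

Each agent maintains a probability vector $p_i(t)\in\mathbb R^n$. Initially this is the $i$th basis vector. In each round it is replaced by the arithmetic mean of the vectors of the agents heard. At least $n-f$ agents have weight at least $1/n$ in every mean, so the diameter of these vectors contracts by a factor $f/n$. Consequently,
$$\|p_i(t)-p_j(s)\|_\infty\le(f/n)^t\quad\text{for }s\ge t.\tag{20}$$

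For a probability vector $p$, define $B(p)=z_n$, where
$$z_0=x_1(0),\qquad z_l=\Psi\big(x_l(0),z_{l-1},\min\{1,np_l\}\big).$$
Some $l$ has $np_l\ge1$, so $B(p)$ does not depend on the choice of $z_0$. It depends only on $p$ and on those $x_l(0)$ with $p_l>0$. When $p=p_i(t)$, these states occur in the view of agent $i$. Hence $x_i(t)=B(p_i(t))$ defines an algorithm, and it returns the initial state at $t=0$.

By (1), $d(x_l(0),z_{l-1})\le\Delta(0)$. Applying (4) $n$ times gives
$$d(B(p),B(p'))\le n^2\Lambda^n\|p-p'\|_\infty\,\Delta(0).$$
Together with (20), this proves (9) with $\rho=f/n$ and $C=n^2\Lambda^n$.

### C. Proof of Part (c) of Theorem 3.1

Suppose that an algorithm on $\mathcal F$ or $\widehat{\mathcal F}$ satisfies (9) with constants $\rho$ and $C$. Put $q=f$ and $\tau=1/(8qC)$, and take $K$ and $\iota$ from Lemma 4.2. Fix $t\ge1$, and take $L$ and the scenarios from Lemma 4.3. Note that $K$ does not depend on $t$.

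For $v\in\{0,\dots,L\}^q$, define an execution $\mathcal E(v)$ by
$$P=\bigcup_{l=1}^qP^{(v_l)},\qquad x_i(0)=\iota\big(c_i^{(v_1)},\dots,c_i^{(v_q)}\big).$$
The pattern is a union of $f$ patterns that are $1$-admissible, so it is $f$-admissible. The arguments of $\iota$ for different agents are adjacent, so $\Delta(0)\le\tau$. Let $y(v)$ be the state of agent $1$ at time $t$ in $\mathcal E(v)$. We verify the hypotheses of Proposition 4.1.

By (9), $y(v)$ is within $C\tau=1/(8q)$ of the initial state of agent $1$. That initial state has $\pi_l=0$ when $v_l=0$, and $\pi_l=1/q$ when $v_l=L$. Thus (18) holds.

Suppose next that $v$ and $v'$ differ by one in a single coordinate, and that the corresponding move concerns agent $i$. The two executions differ at most in the delivery of one message to $i$ in some round $s$, or in the initial state of $i$, in which case we put $s=0$. In both executions $i$ is silent after $s$. By induction on the rounds, every other agent has the same view at time $t$ in the two executions.

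Any two adjacent points $v,v'$ are joined by at most $q$ such steps. Since $q<n$, some agent is concerned by none of them. This agent has the same state at time $t$ in $\mathcal E(v)$ and $\mathcal E(v')$. Applying (9) in each execution gives
$$d(y(v),y(v'))\le2C\rho^t\tau\le\rho^t.$$

Proposition 4.1 now yields
$$\rho^t\ge\frac1{C_q}\big(Kn(2n-1)^t\big)^{-\beta_q}.$$
Taking $t$th roots and letting $t\to\infty$, we obtain $\rho\ge(2n-1)^{-\beta_f}$, which implies (c).

### D. Proofs of the Corollaries

The upper bound in Corollary 3.1 is achieved by the algorithm of Section V-A. For the lower bound, suppose that an algorithm achieves $\varepsilon$-agreement in $R$ rounds, with constant $C$. Restart it every $R$ rounds from its previous outputs, and change the states only at the end of each block. Then
$$\Delta(kR)\le\varepsilon^k\Delta(0),\qquad d\big(x_i((k+1)R),x_i(kR)\big)\le C\varepsilon^k\Delta(0).$$
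For $s\ge t$ it follows that
$$d(x_i(t),x_j(s))\le\Big(1+\frac C{1-\varepsilon}\Big)\varepsilon^{\lfloor t/R\rfloor}\Delta(0).$$
The restarted algorithm has rate $\varepsilon^{1/R}$, and Theorem 3.1(c) gives the stated bound on $R$.

For Corollary 3.2, observe that a bi-Lipschitz bijection transports algorithms and changes only the constant in (9). It therefore preserves $\rho^*$. With $n=2f$, a space with a Lipschitz convex structure has $\rho^*\le1/2$ by part (b). By part (c), $\rho^*(\widehat{\mathcal F};2f,f)\to1$ as $f\to\infty$.

## VI. The Rate of Consensus for Particular Convex Metric Spaces

We return to the three examples of [16].

### A. Real Numbers

The usual convex combination satisfies (4) with $\Lambda=1$, on $\mathbb R$ and on every convex subset of a normed space. The rate $f/n$ is therefore achievable in every dimension.

### B. Compact, Convex Sets

Support functions embed the nonempty compact, convex subsets of a Euclidean space, with the Hausdorff distance, isometrically into a normed space. They turn Minkowski combinations into linear ones. Hence (4) holds with $\Lambda=1$, and the rate $f/n$ is again achievable.

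### C. Discrete Random Variables

The space $\mathcal F$ consists of the random variables generated from the constants by the convex structure of [16, Section VII-C], with one independent coin for each triple $(a,b,\lambda)$. For a fixed ratio $f/n\le1/2$, Theorem 3.1 gives
$$\Omega\Big(\frac1n\Big)\le1-\rho^*(\mathcal F;n,f)\le O\Big(\frac{\log^2n}{n}\Big).$$
This example thus behaves very differently from the other two.

*Remark 6.1:* The independence of the coins is used through Proposition 2.1. We do not claim the lower bound for the larger space of all discrete random variables on $\Omega$, in which different combinations may share a coin.

## VII. Conclusions

We determined, up to logarithmic factors, the worst-case number of rounds needed for deterministic approximate consensus on convex metric spaces, when the messages of up to $f\le n/2$ agents may be lost in each round. Simple averaging is nearly optimal in this generality, and memory, identities and larger messages can improve it only by logarithmic factors. Takahashi's inequality alone guarantees exponential convergence but not a Euclidean rate, while a Lipschitz convex structure is enough to restore the rate $f/n$. It remains open to determine the exact logarithmic factors, and to decide whether the lower bound holds on a compact convex metric space.
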